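\documentclass[11pt]{article}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Optimal Guarantee for\\ Online Unconstrained Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em online unconstrained submodular maximization (online USM)}, a learner picks a subset of $[n]$ in each of $T$ rounds and is then paid according to a submodular function with values in $[0,1]$. Roughgarden and Wang proved that a polynomial-time learner can earn, in expectation, half as much as the best fixed subset, minus $O(n\sqrt{T})$, even against an adaptive adversary. We give a self-contained proof of about one page. It combines a deterministic inequality between two arbitrary sets with the usual telescoping bound for gradient ascent, and it takes only one expectation. It needs no approachability theorem, continuous extension, gradient estimator, or variance bound.

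A further paragraph shows that the same algorithm, with another step size, attains the $O(\sqrt{nT})$ bound of Harvey, Liaw, and Soma.
\end{abstract}

\section{Introduction}

{\em Online unconstrained submodular maximization (online USM)} asks how much of the offline theory of submodular maximization survives when a set must be chosen before the function is known.

\paragraph{Submodular optimization.}
A function $f$ on the subsets of $[n]=\{1,\ldots,n\}$ is {\em submodular} if, for every element $i$, the marginal value $f(S\cup\{i\})-f(S)$ is nonincreasing in $S\subseteq[n]\setminus\{i\}$. We do not assume monotonicity. Offline, the maximum of a nonnegative submodular function can be approximated to within a factor of $\tfrac12$ \citep{BFNS15}, and polynomially many value queries cannot give a better constant \citep{FMV11}.

\paragraph{Online USM.}
Each round $t=1,\ldots,T$ has three steps.
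\begin{itemize}
\item The learner commits to a distribution over subsets of $[n]$.
\item The adversary selects a submodular function $f^t:2^{[n]}\to[0,1]$. It is {\em adaptive}: it knows this distribution and all earlier rounds.
\item A set $S^t$ is drawn from the distribution with fresh coins. The learner earns $f^t(S^t)$ and may then query values of $f^t$.
\end{itemize}
The {\em $\alpha$-regret} of a run is
\[
\alpha\cdot\max_{Z\subseteq[n]}\sum_{t=1}^T f^t(Z)-\sum_{t=1}^T f^t(S^t).
\]
We bound its expectation, with the maximum inside. The main theorem of \citet{RW18} is the following.
\begin{itemize}
\item[] {\em Some polynomial-time algorithm has expected $\tfrac12$-regret $O(n\sqrt T)$ against every adaptive adversary.}
\end{itemize}
We reprove it, with the bound $n\sqrt T/4$ and $2n$ value queries per round.

\subsection{Related Work}

\citet{RW18} start from the double greedy algorithm of \citet{BFNS15} and reduce online USM to a two-action game, the USM Balance Subproblem. They analyze their strategy for this game by tracking three potential functions through three extreme moves of the adversary. A variance estimate then moves the maximum inside the expectation, and a covariance lemma covers adaptive adversaries. \citet{S18}, \citet{HLS20}, and \citet{NGWSB21} use Blackwell approachability instead. \citet{HLS20} combine it with a first-order regret bound and improve the guarantee to $O(\sqrt{nT})$.

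A more recent approach bounds the approximate regret of each round by a linear function, in the manner of \citet{PA24}. \citet{AL26} do this for continuous DR-submodular functions over down-closed convex sets, against an oblivious adversary. On the cube their coefficient is $\tfrac12$. Their proof integrates partial derivatives along chains, sorts the coordinates, and sums by parts.

The closest work is Lemma~3.1 of \citet{EN26}, who study parallel algorithms for the offline problem. (They report that Quinn and Aggarwal found the same inequality independently.) By integrating the gradient of the multilinear extension along three segments, they show that every point of $[\tfrac14,\tfrac34]^n$ is a $\tfrac12$-approximation up to a linear term, which they control by online linear optimization. We use the same range of probabilities. Averaging our Lemma~\ref{lem:sets} over the learner's coins gives an inequality of the same form as theirs, with double greedy marginals in place of integrals.

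To deduce the online theorem from their lemma, one would still have to estimate the integrals from value queries. Since an adaptive adversary makes the best set in hindsight random, one would also have to bound the accumulated estimation error against all sets at once. Our contribution is an inequality that holds for the set actually played, whatever the coins were. This removes both steps, along with the extension and the integrals.

\subsection{Our Techniques}

We write sets as sign vectors. Once the first $i-1$ signs are fixed, submodularity confines the marginal value of element $i$ to an interval, which we describe by its center and radius. We walk to the played set from three starting points: a competing set, the empty set, and the full set. These walks are those of \citet{BFNS15}. When they are combined, the radii cancel except inside one term that is linear in the competitor, and the learner can compute the coefficients of that term exactly.

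We run the online gradient ascent of \citet{Z03} on these coefficients, and play each sign with mean equal to {\em half} of the current iterate. The centers then cancel in expectation, and the radii can only help. (As a rounding rule for linear programs, this halving is classical; see \citealp{GW94}.) The competitor is eliminated before any expectation is taken, so adaptive adversaries need no separate treatment.

\subsection{Organization}

Section~\ref{s:ineq} proves the inequality. Section~\ref{s:alg} gives the algorithm and completes the proof. The appendices are not needed for the main theorem: Appendix~\ref{a:sqrt} obtains the $O(\sqrt{nT})$ bound, and Appendix~\ref{a:balance} recovers the guarantee for the USM Balance Subproblem.

\section{An Inequality for Two Sets}\label{s:ineq}

Identify a set with the vector in $\{-1,+1\}^n$ that is $+1$ on its elements, so that $\one$ is the full set and $-\one$ is the empty set. Fix a nonnegative submodular function $f$ and a sign vector $s$. For a sign vector $z$, let
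\[
m_i(z)=\tfrac12\bigl[f(s_1,\ldots,s_{i-1},+1,z_{i+1},\ldots,z_n)-f(s_1,\ldots,s_{i-1},-1,z_{i+1},\ldots,z_n)\bigr].
\]
Submodularity gives $m_i(\one)\le m_i(z)\le m_i(-\one)$. Write this interval as $[c_i-r_i,\;c_i+r_i]$. Its center $c_i$ and its radius $r_i\ge0$ {\em depend only on $f$ and $s_1,\ldots,s_{i-1}$}. The sign $s_i$ selects one endpoint,
\[
g_i=m_i(s_i\one)=c_i-s_ir_i .
\]

\begin{lemma}\label{lem:sets}
For every sign vector $z$,
\[
f(z)-2f(s)\le\sum_{i=1}^n\,(z_ig_i-2s_ic_i).
\]
\end{lemma}

\begin{proof}
Turn $z$ into $s$ by overwriting its coordinates from left to right. Step $i$ lowers $f$ by exactly $(z_i-s_i)m_i(z)$, so
\begin{equation}\label{eq:walk}
f(z)-f(s)=\sum_i (z_i-s_i)\,m_i(z).
\end{equation}
Since $|m_i(z)-c_i|\le r_i$ and $|z_i-s_i|=1-z_is_i$, this gives
\[
f(z)-f(s)\le\sum_i\bigl[(z_i-s_i)c_i+(1-z_is_i)r_i\bigr].
\]
Averaging the instances $z=\one$ and $z=-\one$ of~\eqref{eq:walk}, in which $m_i(\pm\one)=c_i\mp r_i$, gives
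\[
\frac{f(\one)+f(-\one)}{2}-f(s)=\sum_i\bigl[-s_ic_i-r_i\bigr].
\]
Add the last two displays and use $f(\pm\one)\ge0$.
\end{proof}

\section{A No-$\frac12$-Regret Algorithm for Online USM}\label{s:alg}

Gradient ascent will let us replace the unknown $z_i$ in Lemma~\ref{lem:sets} by a number $x_i\in[-1,1]$ that the learner knows in advance. The center $c_i$ then has coefficient $x_i-2s_i$, so we should give $s_i$ mean $x_i/2$. This is Algorithm~\ref{alg:main}. In the two queries for element $i$, every coordinate after the $i$th is a copy of $s^t_i$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Gradient Ascent with Halved Bias (step size $\eta>0$).}\label{alg:main}
Set $x^1_i\leftarrow0$ for every $i\in[n]$.\;
\For{$t=1,\ldots,T$}{
  Play $s^t$, whose coordinates are independent signs with $\Pr[s^t_i=+1]=\tfrac12+\tfrac14x^t_i$.\;
  \For{$i=1,\ldots,n$}{
    $g^t_i\leftarrow\tfrac12\bigl[f^t(s^t_1,\ldots,s^t_{i-1},+1,s^t_i,\ldots,s^t_i)-f^t(s^t_1,\ldots,s^t_{i-1},-1,s^t_i,\ldots,s^t_i)\bigr]$.\;
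    $x^{t+1}_i\leftarrow$ the point of $[-1,1]$ nearest to $x^t_i+\eta g^t_i$.\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:main}
With $\eta=2/\sqrt T$, Algorithm~\ref{alg:main} has expected $\tfrac12$-regret at most $n\sqrt T/4$ against every adaptive adversary.\footnote{If $T$ is unknown, restart on blocks of length $1,2,4,\ldots$. The regret is at most the sum of the regrets of the blocks, so only the constant changes.}
\end{theorem}

\begin{proof}
Let $c^t_i$ and $r^t_i$ be the centers and radii defined by $f^t$ and $s^t$, so that $g^t_i=c^t_i-s^t_ir^t_i$. Fix any run. Let $R$ be its $\tfrac12$-regret and let $z$ be its best set in hindsight. Clipping to $[-1,1]$ does not increase the distance to $z_i$, so
\[
(x^{t+1}_i-z_i)^2\le(x^t_i-z_i)^2+2\eta\,(x^t_i-z_i)g^t_i+\eta^2(g^t_i)^2 .
\]
Summing over $t$ and using $(x^1_i-z_i)^2=1$, we get
\begin{equation}\label{eq:ascent}
\sum_t z_ig^t_i\le\sum_t x^t_ig^t_i+\frac1{2\eta}+\frac\eta2\sum_t(g^t_i)^2 .
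\end{equation}
Now sum Lemma~\ref{lem:sets} over the rounds and apply~\eqref{eq:ascent} to each $i$:
\begin{equation}\label{eq:run}
2R\le\sum_{t,i}\bigl(x^t_ig^t_i-2s^t_ic^t_i\bigr)+\frac n{2\eta}+\frac\eta2\sum_{t,i}(g^t_i)^2 .
\end{equation}
This holds on every run, and the right side does not involve $z$.

Condition on the rounds before $t$, on $f^t$, and on $s^t_1,\ldots,s^t_{i-1}$. This fixes $x^t_i$, $c^t_i$, and $r^t_i$, while $s^t_i$ still has mean $x^t_i/2$. Dropping the indices, the $(t,i)$ term of the first sum in~\eqref{eq:run} has conditional mean
\begin{equation}\label{eq:mean}
x\Bigl(c-\frac x2\,r\Bigr)-xc=-\frac{x^2r}{2}\le0 .
\end{equation}
Therefore
\begin{equation}\label{eq:final}
\E[R]\le\frac n{4\eta}+\frac\eta4\sum_{t,i}\E\bigl[(g^t_i)^2\bigr].
\end{equation}
Since $|g^t_i|\le\tfrac12$, the right side is at most $n/(4\eta)+\eta nT/16=n\sqrt T/4$.
\end{proof}

\paragraph{Optimality.}
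As \citet{RW18} observe, offline hardness shows that $\tfrac12$ is the best possible factor. For fixed $\epsilon>0$, a $(\tfrac12+\epsilon)$-approximation to the maximum of a nonnegative submodular function requires exponentially many value queries \citep{FMV11}. For succinctly represented functions, it is impossible in polynomial time unless $NP=RP$ \citep{DV12}. Suppose that an efficient learner had expected $\alpha$-regret $\mathrm{poly}(n)\,T^{1-\delta}$ for constants $\alpha>\tfrac12$ and $\delta>0$. Given a nonzero $f$, let $B=f(\emptyset)+\sum_if(\{i\})$, so that $\max f\le B\le(n+1)\max f$. Present $f/B$ in every round and output the set played in a uniformly random round. The approximation ratio is at least $\alpha-(n+1)\,\mathrm{poly}(n)\,T^{-\delta}$, which contradicts these results for a polynomially large $T$.

\begin{thebibliography}{}

\bibitem[Aggarwal and Lu, 2026]{AL26}
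Aggarwal, V. and Lu, Y. (2026).
\newblock Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization.
\newblock arXiv:2610.00545.

\bibitem[Buchbinder et~al., 2015]{BFNS15}
Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. (2015).
\newblock A tight linear time (1/2)-approximation for unconstrained submodular maximization.
\newblock {\em SIAM Journal on Computing}, 44(5):1384--1402.

\bibitem[Dobzinski and Vondr{\'a}k, 2012]{DV12}
Dobzinski, S. and Vondr{\'a}k, J. (2012).
\newblock From query complexity to computational complexity.
\newblock In {\em Proceedings of STOC}, pages 1107--1116.

\bibitem[Ene and Nguyen, 2026]{EN26}
Ene, A. and Nguyen, H.~L. (2026).
\newblock Unconstrained submodular maximization in a constant expected number of query rounds.
\newblock arXiv:2612.46924.

\bibitem[Feige et~al., 2011]{FMV11}
Feige, U., Mirrokni, V.~S., and Vondr{\'a}k, J. (2011).
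\newblock Maximizing non-monotone submodular functions.
\newblock {\em SIAM Journal on Computing}, 40(4):1133--1153.

\bibitem[Goemans and Williamson, 1994]{GW94}
Goemans, M.~X. and Williamson, D.~P. (1994).
\newblock New 3/4-approximation algorithms for the maximum satisfiability problem.
\newblock {\em SIAM Journal on Discrete Mathematics}, 7(4):656--666.

\bibitem[Harvey et~al., 2020]{HLS20}
Harvey, N. J.~A., Liaw, C., and Soma, T. (2020).
\newblock Improved algorithms for online submodular maximization via first-order regret bounds.
\newblock In {\em Proceedings of NeurIPS}.

\bibitem[Niazadeh et~al., 2021]{NGWSB21}
Niazadeh, R., Golrezaei, N., Wang, J.~R., Susan, F., and Badanidiyuru, A. (2021).
\newblock Online learning via offline greedy algorithms: Applications in market design and optimization.
\newblock In {\em Proceedings of EC}.

\bibitem[Pedramfar and Aggarwal, 2024]{PA24}
Pedramfar, M. and Aggarwal, V. (2024).
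\newblock From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization.
\newblock In {\em Proceedings of NeurIPS}.

\bibitem[Roughgarden and Wang, 2018]{RW18}
Roughgarden, T. and Wang, J.~R. (2018).
\newblock An optimal algorithm for online unconstrained submodular maximization.
\newblock arXiv:1806.03349. Conference version in {\em Proceedings of COLT}, pages 1307--1325.

\bibitem[Soma, 2018]{S18}
Soma, T. (2018).
\newblock No-regret algorithms for online $k$-submodular maximization.
\newblock arXiv:1807.04965.

\bibitem[Zinkevich, 2003]{Z03}
Zinkevich, M. (2003).
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em Proceedings of ICML}, pages 928--936.

\end{thebibliography}

\appendix

\section{A Better Dependence on $n$}\label{a:sqrt}

The estimate $|g^t_i|\le\tfrac12$ is wasteful. Improving it recovers the rate of \citet{HLS20}. The bound on positive marginals used below is their Claim~A.3, and we include its proof.

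\begin{theorem}
With $\eta=\sqrt{n/T}$, Algorithm~\ref{alg:main} has expected $\tfrac12$-regret at most $\tfrac58\sqrt{nT}$ against every adaptive adversary.
\end{theorem}

\begin{proof}
Fix a round and drop the index $t$. Let $e_i=c_i+s_ir_i$ be the endpoint that $s_i$ does not select. List the elements with $s_i=+1$ in increasing order, followed by the others in decreasing order. An element $j<i$ precedes $i$ in this list exactly when $s_j=+1$, and an element $j>i$ precedes $i$ exactly when $s_i=-1$. Hence the marginal value of $i$ with respect to its predecessors is $2m_i(-s_i\one)=2e_i$, and $\sum_i2e_i=f([n])-f(\emptyset)$.

Let $P=\{i:e_i>0\}$. Deleting the other elements from the list can only raise the marginal values of those in $P$, so $\sum_{i\in P}2e_i\le f(P)-f(\emptyset)$. Thus
\[
\sum_i|e_i|=\sum_{i\in P}2e_i-\sum_ie_i\le f(P)-\frac{f(\emptyset)+f([n])}2\le1 .
\]
Since $|e_i|\le\tfrac12$, we get $\sum_ie_i^2\le\tfrac12$.

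Under the conditioning used for~\eqref{eq:mean}, both values of $s_i$ have probability in $[\tfrac14,\tfrac34]$, and flipping $s_i$ exchanges $g_i$ and $e_i$. So $\E[g_i^2]\le3\,\E[e_i^2]$, and $\sum_i\E[g_i^2]\le\tfrac32$. By~\eqref{eq:final}, $\E[R]\le n/(4\eta)+3\eta T/8=\tfrac58\sqrt{nT}$.
\end{proof}

\section{The USM Balance Subproblem}\label{a:balance}

In each round of this game of \citet{RW18}, the learner says yes or no. Without seeing that round's coin, the adversary picks $\alpha^t,\beta^t\in[-1,1]$ with $\alpha^t+\beta^t\ge0$, and these are then revealed. A yes adds $\alpha^t/2$ to $R_{alg}$ and $\beta^t$ to $C_{no}$. A no adds $\beta^t/2$ to $R_{alg}$ and $\alpha^t$ to $C_{yes}$. All three totals start at zero.

\begin{corollary}
The learner can ensure $\E\bigl[\max(C_{yes},C_{no})-R_{alg}\bigr]\le\sqrt T/2$ against every adaptive adversary.
\end{corollary}

\begin{proof}
Write $s^t=+1$ for yes and $s^t=-1$ for no. Put $c^t=(\alpha^t-\beta^t)/4$, $r^t=(\alpha^t+\beta^t)/4\ge0$, and $g^t=c^t-s^tr^t$. Thus $g^t=-\beta^t/2$ after a yes and $g^t=\alpha^t/2$ after a no. In both cases, round $t$ adds $g^t-2s^tc^t$ to $C_{yes}-R_{alg}$ and adds $-g^t-2s^tc^t$ to $C_{no}-R_{alg}$. Hence
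\[
\max(C_{yes},C_{no})-R_{alg}=\max_{z=\pm1}\sum_t\,(zg^t-2s^tc^t).
\]
Run one coordinate of Algorithm~\ref{alg:main} on these $g^t$, with $\eta=2/\sqrt T$. By~\eqref{eq:ascent} and~\eqref{eq:mean}, the expectation of the right side is at most $1/(2\eta)+\eta T/8=\sqrt T/2$.
\end{proof}

In this notation, the subroutine of \citet{RW18} moves $x^t$ by a multiple of the conditional mean of $g^t$, and clips to $[-2,2]$. Our update direction is therefore theirs on average. Moving along $g^t$ itself makes~\eqref{eq:ascent} apply to the realized totals, which is why no variance estimate is needed.

\end{document}
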